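# The order in which a self-adaptive relaxed CQ algorithm visits its constraints: Sturmian words and limit cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tianchai's viscosity method for the split feasibility problem handles a system of convex inequalities by linearizing the most violated one. We ask in which order the inequalities are chosen. We assume finitely many smooth inequalities, convergent relaxation parameters, slowly varying viscosity weights $\beta_n$, and convergence to a nondegenerate solution. If an explicit weighted Gram matrix is positive definite, the active output inequalities are chosen with frequencies proportional to weighted Lagrange multipliers, and with asymptotically bounded discrepancy. If exactly two inequalities are active, both on the output side, the sign of one number $\Delta$ separates two behaviors. For $\Delta>0$ and irrational frequencies, the recurring blocks of choices are exactly those of a Sturmian word. For $\Delta<0$, each inequality is chosen in runs of length of order $\beta_n^{-1/2}$, the rescaled residuals approach a unique limit cycle, and a different frequency formula holds. Multiplying one inequality by $2$ can turn the first behavior into the second.

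**MSC:** 47J25; 90C25; 37B10; 34A36

**Keywords:** Split feasibility problem; Self-adaptive step size; Sturmian word; Limit cycle

## 1 Introduction

Let $H$ and $K$ be real Hilbert spaces, let $C\subset H$ and $Q\subset K$ be closed convex sets, and let $A:H\to K$ be a bounded linear operator. The *split feasibility problem* (SFP) of Censor and Elfving [2] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [3] uses the projections onto $C$ and $Q$. For $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [4] replaced these sets by
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$
where $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Put
$$g_n=\tfrac12\|(I-P_{Q_n})Ax_n\|^2+\tfrac{\epsilon_n}2\|x_n\|^2,\qquad d_n=A^*(I-P_{Q_n})Ax_n+\epsilon_nx_n .$$
In [5], López et al. took $\epsilon_n=0$ and the step size $\rho_ng_n/\|d_n\|^2$, which does not involve $\|A\|$. In [1], Tianchai introduced a damped step size and the scheme
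$$x_{n+1}=\alpha_nx_n+\beta_nh(x_n)+\gamma_nP_{C_n}(x_n-\lambda_nd_n),\qquad \lambda_n=\frac{\rho_ng_n}{\|d_n\|^2+\|d_n\|+\rho_ng_n}.\tag{1.1}$$
Here $h$ is a contraction, $\rho_n>0$, and $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$. We set $\lambda_n=0$ if $d_n=0$.

By [1, Theorem 4.1], $x_n$ converges in norm to the point $x^*=P_\Gamma h(x^*)$ under the following conditions: $\Gamma\neq\emptyset$; all $d_n\ne0$; $\rho_n$ and $\alpha_n$ stay in compact subsets of $(0,2)$ and $(0,1)$; $\beta_n\to0$ and $\sum\beta_n=\infty$; and $0\le\epsilon_n\le\beta_n^r$ for some $r>2$. The proof also uses boundedness of $\{\xi_n\}$ and $\{\eta_n\}$, which is automatic in finite dimensions.

To treat a system of inequalities, [1, Sect. 4] takes $q=\max_jq_j$, and likewise for $c$. Each iteration then selects an index $j_n$ with $q_{j_n}(Ax_n)=q(Ax_n)$. In Table 7 of [1], different runs stop at points that differ by an exchange of two coordinates, which suggests that the selection never settles. That example is nonconvex and outside our hypotheses, but it raises the following question.

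*What is the sequence $j_0,j_1,j_2,\dots$?*

General convergence theory for projection methods, such as [6], does not describe this sequence. The closest results known to us concern averages. Larsson et al. [7] recover multipliers from weighted averages of subgradients, and Bolte et al. [8] show that the oscillations of the subgradient method compensate on average. Theorem 3.1(ii) below is a result of that kind.

In this paper, we go from averages to the sequence itself, under assumptions (A1) and (A2) of Sect. 2. The term $\|d_n\|$ in (1.1) makes the step quadratic in the violation, and this produces two scales. The violation has size at most of order $\sqrt{\beta_n}$, while one step moves the iterate by $O(\beta_n)$. Theorem 3.2 gives conditions under which the switching takes place on the smaller scale, and identifies Sturmian words in the case of two active output inequalities. Theorem 3.3 shows that for two such inequalities the opposite sign condition forces switching on the larger scale, and determines it. Proposition 4.2 shows that the resulting long runs cannot occur with the step size of [5].

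Several tools come from elsewhere. The passage to a differential inclusion is standard in stochastic approximation [9]. Our first Lyapunov function adapts the one for best-response dynamics in stable games [10], and our rescaling argument follows the fluid-limit method [11]. The recursion that we obtain on the small scale is a perturbed form of error diffusion [12] and herding [13]. Bounded orbits and Sturmian codings are familiar for the unperturbed versions of those algorithms.

## 2 Preliminaries

Let $c$ and $q$ each be the maximum of finitely many convex, continuously Fréchet differentiable functions. We take $\eta_n=\nabla q_{j_n}(Ax_n)$, and $\xi_n$ is the gradient of a component of $c$ that is maximal at $x_n$. Ties are broken arbitrarily. We assume the following throughout.

**(A1)** $\rho_n\to\rho>0$, $\gamma_n\to\gamma>0$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\beta_{n+1}^{-1/2}-\beta_n^{-1/2}\to0$, and $0\le\epsilon_n=o(\beta_n)$.

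**(A2)** $x_n\to x^*\in\Gamma$ in norm. The functions $q_j\circ A$ that vanish at $x^*$ are $f_j=q_j\circ A$, $1\le j\le m$, where $m\ge1$. The components of $c$ that vanish at $x^*$ are $f_{m+1},\dots,f_N$, with $N=m$ if there are none. The vectors $a_i=\nabla f_i(x^*)$ are linearly independent, and
$$h(x^*)-x^*=\sum_{i=1}^N\mu_ia_i\qquad\text{with all }\mu_i>0 .$$

The parameters used in the experiments of [1] satisfy (A1). Once $x_n\to x^*=P_\Gamma h(x^*)$ is known, (A2) is the usual requirement of independent active gradients and strict complementarity.

Define the weights
$$w_j=\|\nabla q_j(Ax^*)\|^2\,\|a_j\|\qquad(1\le j\le m),$$
and let $w_{m+1},\dots,w_N$ be any positive numbers. Put
$$G_{ik}=\langle a_i,a_k\rangle,\quad M_{ik}=\frac{G_{ik}}{w_k},\quad \omega_i=w_i\mu_i,\quad W=\sum_{j\le m}\omega_j,\quad p_j=\frac{\omega_j}W\ \ (j\le m).$$
The matrix $M$ has positive determinant but need not be symmetric. Let $e_i$ be the unit vectors of $\mathbb R^N$, and let $\mathbf e=e_1+\dots+e_m$. When $N=m=2$, put
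$$\Delta=(e_1-e_2)\cdot M(e_1-e_2)=\Big\langle a_1-a_2,\ \frac{a_1}{w_1}-\frac{a_2}{w_2}\Big\rangle .$$

For $y\in\mathbb R^N$, let $F(y)=\max_{j\le m}y_j$ and $\sigma(y)=F(y)\mathbf e-y$. The map $\sigma$ is positively homogeneous, and $\sigma(y+t\mathbf e)=\sigma(y)$. With $f=(f_1,\dots,f_N)$, define
$$s_n=\sqrt{\frac{2\beta_n}{\gamma\rho}},\qquad \delta_n=\frac{\beta_n}{s_n},\qquad y_n=\frac{f(x_n)}{s_n},\qquad \psi_n=\frac{f(x_n)}{\beta_n},\qquad F_n=F(y_n).$$
By (A1),
$$\delta_{n+1}^{-1}-\delta_n^{-1}\to0,\qquad n\delta_n\to\infty,\qquad \frac{s_n}{s_{n+1}}=\frac{\delta_n}{\delta_{n+1}}=1+o(\delta_n).\tag{2.1}$$

We write $t_+=\max\{t,0\}$. The letters $B$ and $\kappa$ denote positive constants that may change from line to line, and estimates are meant for large $n$. A *$j$-run* is a maximal interval of indices on which $j_n=j$. The *frequency* of $j$ is $\lim_n\frac1n\#\{k<n:j_k=j\}$.

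**Lemma 2.1** ([14]) *If $\varphi:H\to\mathbb R$ is convex and $\varphi(\hat x)<0$, then*
$$\operatorname{dist}(x,\{\varphi\le0\})\le\|x-\hat x\|\,\varphi(x)_+/|\varphi(\hat x)|\qquad\text{for all }x\in H.$$

**Lemma 2.2** ([15, Chap. 2]) *Let $p\in(0,1)$ be irrational. The binary sequences*
$$\lfloor\vartheta+(k+1)p\rfloor-\lfloor\vartheta+kp\rfloor\qquad\text{and}\qquad\lceil\vartheta+(k+1)p\rceil-\lceil\vartheta+kp\rceil\qquad(\vartheta\in\mathbb R)$$
*all have the same finite blocks, and exactly $L+1$ of these blocks have length $L$.*

We call these the *Sturmian blocks of slope $p$*.

**Lemma 2.3** *Let $\{t_n\}$ be either $\{s_n\}$ or $\{\beta_n\}$, and let $r_n\ge0$. Suppose that, for large $n$, we have $r_{n+1}\le r_n+B\beta_n$, and that $r_{n+1}\le r_n-\kappa\beta_n$ whenever $r_n\ge Bt_n$. Then $r_n=O(t_n)$.*

*Proof* In both cases $\beta_n=O(t_n)$ and $t_{n+1}-t_n=o(\beta_n)$. Choose $R\ge B$ with $Bt_n+B\beta_n\le Rt_{n+1}$ for large $n$. Since $\sum\beta_n=\infty$, there are arbitrarily large $n$ with $r_n<Bt_n$.

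Now let $n$ be large and $r_n\le Rt_n$. If $r_n<Bt_n$, then $r_{n+1}\le Rt_{n+1}$ by the choice of $R$. Otherwise $r_{n+1}\le Rt_n-\kappa\beta_n\le Rt_{n+1}$. Induction finishes the proof. $\square$

**Definition 2.4** Let $\chi:\mathbb R^N\to\mathbb R$ be continuous. A Lipschitz curve $y:\mathbb R\to\mathbb R^N$ is a *$\chi$-trajectory* if there is a bounded measurable $\theta:\mathbb R\to[0,\infty)^N$ such that, almost everywhere and for all $i$,
$$\dot y=M(\omega-\theta),\qquad \mathbf e\cdot\theta=\chi(y),\qquad \sigma_i(y)\ge0,\qquad\theta_i\sigma_i(y)=0.\tag{2.2}$$

**Lemma 2.5**

(i) *Let $y^k$ be Lipschitz curves on intervals exhausting $\mathbb R$, with $\{y^k(0)\}$ bounded, and let $\theta^k\ge0$ be measurable and uniformly bounded. If $(y^k,\theta^k)$ satisfies (2.2) up to errors that tend to zero locally uniformly, then a subsequence of $\{y^k\}$ converges locally uniformly to a $\chi$-trajectory.*

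(ii) *Along a $\chi$-trajectory, $\theta\cdot\dot y=\chi(y)\frac d{dt}F(y)$ almost everywhere.*

*Proof* (i) By the Arzelà–Ascoli theorem and weak-star compactness, along a subsequence $y^k\to y$ uniformly and $\theta^k\to\theta$ weak-star on every compact interval. Each relation in (2.2) passes to the limit.

(ii) If $\theta_i(t)>0$, the nonnegative function $\sigma_i(y(\cdot))$ vanishes at $t$. Its derivative there is zero whenever it exists. Hence $\theta\cdot\frac d{dt}\sigma(y)=0$ almost everywhere. $\square$

## 3 Main result

We begin with the facts that need no condition on $M$.

**Theorem 3.1** *Let $\{x_n\}$ be generated by (1.1), and assume (A1) and (A2). Then:*

(i) *$f(x_n)=O(\sqrt{\beta_n})$;*

(ii) *for each $j\le m$,*
$$\lim_{n\to\infty}\frac1n\sum_{k<n,\ j_k=j}\frac{q(Ax_k)_+^2}{\beta_k}=\frac{2\omega_j}{\gamma\rho};$$

(iii) *there is $B$ such that, for large $n$, every $j\le m$ occurs among the $j_k$ with $n\le k\le n+B\beta_n^{-1/2}$.*

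*Proof* For large $n$ we have $j_n\le m$ and $q(Ax_n)=s_nF_n$. Put $\phi_n=q(Ax_n)_+$, so that $\phi_n\to0$.

*Step 1. The size of a step.* We claim that
$$\lambda_nd_n=\nu_nA^*\eta_n+o(\beta_n)\qquad\text{with}\qquad\nu_n=\Big(\frac\rho{2w_{j_n}}+o(1)\Big)\phi_n^2.\tag{3.1}$$
The formula for the projection onto a half-space gives
$$g_n=\frac{\phi_n^2}{2\|\eta_n\|^2}+o(\beta_n),\qquad d_n=\frac{\phi_n}{\|\eta_n\|^2}A^*\eta_n+o(\beta_n).$$
Along the indices with $\phi_n\le\beta_n$, both $\lambda_n\|d_n\|\le\rho_ng_n$ and $\phi_n^2$ are $o(\beta_n)$, so (3.1) holds.

Along the other indices, $\|d_n\|=(1+o(1))\phi_n\|A^*\eta_n\|/\|\eta_n\|^2$ and $g_n=o(\|d_n\|)$. The denominator of $\lambda_n$ is then $(1+o(1))\|d_n\|$, and so
$$\frac{\lambda_n\phi_n}{\|\eta_n\|^2}=\frac{(\rho+o(1))\,g_n}{\|A^*\eta_n\|}.$$
Since $\lambda_n\le1$, (3.1) follows here too.

Put $u_n=x_n-\nu_nA^*\eta_n$ and $v_n=P_{C_n}u_n$. Both tend to $x^*$. Since $P_{C_n}$ is nonexpansive,
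$$x_{n+1}=x_n+\gamma_n(v_n-x_n)+\beta_n\sum_i\mu_ia_i+o(\beta_n).\tag{3.2}$$

*Step 2. The violation of $Q$.* For $z\in\Gamma$, convexity gives $\langle A^*\eta_n,x_n-z\rangle\ge q(Ax_n)$. Hence
$$\begin{aligned}\|v_n-z\|^2&\le\|x_n-z\|^2-2\nu_n\phi_n+\nu_n^2\|A^*\eta_n\|^2-\|u_n-v_n\|^2\\&\le\|x_n-z\|^2-\kappa\phi_n^3-\|u_n-v_n\|^2.\end{aligned}\tag{3.3}$$
Since $v_n\in C_n$, we also have $c(x_n)\le\langle\xi_n,x_n-v_n\rangle\le B(\nu_n+\|u_n-v_n\|)$.

By the independence of the $a_i$, some point near $x^*$ satisfies all the inequalities strictly. Lemma 2.1, applied to $\max\{c,q\circ A\}$, shows that $r_n=\operatorname{dist}(x_n,\Gamma)$ satisfies $r_n\le B(\phi_n+\|u_n-v_n\|)$. Thus (3.3) gives $\operatorname{dist}(v_n,\Gamma)^2\le r_n^2-\kappa r_n^3$. By (3.2) and the convexity of the distance,
$$r_{n+1}\le r_n-\kappa r_n^2+B\beta_n .$$
Lemma 2.3 yields $r_n=O(s_n)$. As $\phi_n\le\|A^*\eta_n\|r_n$, we get $\phi_n=O(s_n)$ and $\nu_n=O(\beta_n)$.

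*Step 3. The violation of $C$.* If $N=m$, then $v_n=u_n$ for large $n$. Otherwise $\xi_n=\nabla f_{i_n}(x_n)$ for some $i_n>m$, and
$$v_n=u_n-\tau_n\xi_n,\qquad\tau_n=\frac{(c(x_n)+O(\beta_n))_+}{\|\xi_n\|^2}.$$
Put $r_n'=\operatorname{dist}(x_n,C)$. Lemma 2.1 gives $\|x_n-P_{C_n}x_n\|\ge\kappa r_n'$, so $\operatorname{dist}(P_{C_n}x_n,C)\le(1-\kappa)r_n'$. Since $v_n=P_{C_n}x_n+O(\beta_n)$, (3.2) gives $r_{n+1}'\le(1-\kappa)r_n'+B\beta_n$.

By Lemma 2.3, $r_n'=O(\beta_n)$. Hence $c(x_n)\le B\beta_n$ and $\tau_n=O(\beta_n)$. Moreover, $\tau_n>0$ implies $f_{i_n}(x_n)=c(x_n)\ge-B\beta_n$.

*Step 4. The recursion.* Define
$$\theta_n=(F_n)_+^2\,e_{j_n}+\frac{\gamma w_{i_n}\tau_n}{\beta_n}\,e_{i_n},$$
omitting the second term if $N=m$. The vectors $\theta_n$ are nonnegative and bounded, and
$$\mathbf e\cdot\theta_n=(F_n)_+^2,\qquad\sigma_i(\psi_n)\ge-B,\qquad|\theta_{n,i}\,\sigma_i(\psi_n)|\le B.\tag{3.4}$$
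By (3.1) and (3.2), $x_{n+1}-x_n=\beta_n\sum_i(\omega_i-\theta_{n,i})a_i/w_i+o(\beta_n)$. Since $f$ is continuously differentiable,
$$f(x_{n+1})-f(x_n)=\beta_n\big(M(\omega-\theta_n)+o(1)\big).\tag{3.5}$$

Consider the inner product $(y,y')_*=y\cdot G^{-1}y'$. All coordinates of $f(x_n)$ are at most $Bs_n$, and all $\mu_i$ are positive. Using also the last assertion of Step 3, we get
$$\big(M(\omega-\theta_n),f(x_n)\big)_*=\sum_i\Big(\mu_i-\frac{\theta_{n,i}}{w_i}\Big)f_i(x_n)\le Bs_n-\kappa\|f(x_n)\|_* .$$
So (3.5) gives
$$\|f(x_{n+1})\|_*^2\le\|f(x_n)\|_*^2+\beta_n\big(Bs_n-\kappa\|f(x_n)\|_*\big).$$
Lemma 2.3 therefore applies to $\|f(x_n)\|_*$ with $t_n=s_n$. This proves (i).

Thus $\{y_n\}$ is bounded, and $\psi_n=y_n/\delta_n=o(n)$. From (2.1) and (3.5),
$$y_{n+1}-y_n=\delta_n\big(M(\omega-\theta_n)+o(1)\big),\tag{3.6}$$
$$\psi_{n+1}-\psi_n=M(\omega-\theta_n)+o(1).\tag{3.7}$$
Averaging (3.7) shows that the Cesàro means of $\theta_n$ tend to $\omega$. This gives (ii).

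Finally, while $j_k\ne j$, the bounded quantity $(M^{-1}y_k)_j$ increases by $\delta_k(\omega_j+o(1))$ at each step. Hence $\sum\delta_k\le B$ over any late interval of indices that avoids $j$. On such an interval beginning at $n$, (2.1) gives $\delta_k/\delta_n\to1$ uniformly. This proves (iii). $\square$

**Theorem 3.2** *Let $\{x_n\}$ be generated by (1.1). Assume (A1), (A2), and one of the following:*

(a) *for some choice of $w_{m+1},\dots,w_N$, we have $v\cdot Mv>0$ for all $v\ne0$;*

(b) *$N=m=2$ and $\Delta>0$.*

*Then:*

(i) *$q(Ax_n)/\sqrt{\beta_n}\to\sqrt{2W/(\gamma\rho)}$, and $q(Ax_n)-q_j(Ax_n)=O(\beta_n)$ for $j\le m$;*

(ii) *each $j\le m$ has frequency $p_j$, and there is a constant $B_0$ such that, for every $L\ge1$,*
$$\limsup_{n\to\infty}\big|\#\{k:n\le k<n+L,\ j_k=j\}-Lp_j\big|\le B_0;$$

(iii) *in case (b), if $p_1$ is irrational, the blocks that occur infinitely often in the sequence $1_{\{j_n=1\}}$ are exactly the Sturmian blocks of slope $p_1$.*

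Condition (a) is open. It holds when $w_1=\dots=w_m$, and also when the $a_i$ are pairwise orthogonal.

*Proof* *Step 1. A Lyapunov function.* Let $y$ be an $F_+^2$-trajectory, and write $F=F(y)$ and $\zeta=F_+^2-W$. We claim that, for suitable constants $\pi_i>0$, the function
$$V(y)=\tfrac13F_+^3-WF+\sum_i\pi_i\omega_i\sigma_i(y)$$
satisfies
$$\dot V\le-\kappa\big(\zeta^2+1_{\{\sigma(y)\ne0\}}\big)\quad\text{almost everywhere.}\tag{3.8}$$

*Case (a).* Take all $\pi_i=1$, so that $V=\frac13F_+^3-\omega\cdot y$. By Lemma 2.5(ii),
$$\dot V=(\theta-\omega)\cdot\dot y=-(\theta-\omega)\cdot M(\theta-\omega)\le-\kappa|\theta-\omega|^2.$$
Now $\mathbf e\cdot(\theta-\omega)=\zeta$, and $\sigma_i(y)>0$ forces $\theta_i-\omega_i=-\omega_i$. This proves (3.8).

*Case (b).* Put $v=e_1-e_2$, $b=e_1\cdot Mv$ and $b'=v\cdot Me_1$. Where $y_1>y_2$, we have
$$\dot y=-M(\zeta e_1+\omega_2v),\qquad\nabla V=\zeta e_1+\pi_2\omega_2v.$$
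Hence
$$-\dot V=M_{11}\zeta^2+(b+\pi_2b')\zeta\omega_2+\pi_2\Delta\,\omega_2^2.$$
The basis $(e_1,v)$ has determinant $-1$, so $M_{11}\Delta-bb'=\det M>0$. Therefore
$$\inf_{t>0}\frac{(b+tb')^2}{t}=4\max\{bb',0\}<4M_{11}\Delta .$$
We can thus choose $\pi_2$ so that the quadratic form in $(\zeta,\omega_2)$ is positive definite. The region $y_2>y_1$ determines $\pi_1$ in the same way.

At almost every time with $y_1=y_2$, we have $\dot y=\dot F\mathbf e$. Since $\mathbf e\cdot M^{-1}\mathbf e=\Delta/\det M$ and $\mathbf e\cdot M^{-1}\dot y=-\zeta$, it follows that
$$\dot V=\zeta\dot F=-\zeta^2\det M/\Delta .$$
This proves (3.8).

*Step 2. Convergence on the large scale.* On the set $\{\sigma\ge0\}$, the function $V$ has the unique minimizer $y^*=\sqrt W\mathbf e$. If $y$ is a bounded $F_+^2$-trajectory, the right side of (3.8) is integrable over $\mathbb R$. Hence $y(t_k)\to y^*$ for some $t_k\to-\infty$. Since $V(y(t))$ is nonincreasing, $y\equiv y^*$.

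Given $n_k\to\infty$, interpolate the points $y_n$ linearly with time steps $\delta_n$, placing $y_{n_k}$ at time $0$. Interpolate $\theta_n$ by step functions. By (3.4), (3.6) and Lemma 2.5(i), a subsequence of these curves converges to a bounded $F_+^2$-trajectory. Therefore $y_n\to y^*$. This proves the first assertion of (i), and it gives $\mathbf e\cdot\theta_n\to W$.

*Step 3. Boundedness on the small scale.* In both cases,
$$z\cdot Mz>0\qquad\text{for all }z\in\mathbf e^\perp\setminus\{0\}.\tag{3.9}$$
Put $\Psi(y)=\omega\cdot\sigma(y)=WF(y)-\omega\cdot y$. Suppose that $\Psi(\psi_n)$ is not bounded above. Choose $n_k$ with
$$R_k:=\Psi(\psi_{n_k})=\max_{n\le n_k}\Psi(\psi_n)\to\infty.$$
Then $R_k=o(n_k)$, because $\psi_n=o(n)$. Let $y^k$ be the polygonal curve that takes the value $(\psi_n-F(\psi_{n_k})\mathbf e)/R_k$ at time $(n-n_k)/R_k$. The points $y^k(0)=-\sigma(\psi_{n_k})/R_k$ are bounded, by (3.4) and the definition of $R_k$.

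By (3.4), (3.7) and Lemma 2.5(i), a subsequence converges to a $\chi$-trajectory $y$ with $\chi\equiv W$. It satisfies $\Psi(y(t))\le1=\Psi(y(0))$ for $t\le0$. Lemma 2.5(ii) gives
$$\tfrac d{dt}\Psi(y)=-(\theta-\omega)\cdot M(\theta-\omega),\qquad\theta-\omega\in\mathbf e^\perp .$$
By (3.9), $\Psi(y)=1$ and $\theta=\omega$ almost everywhere on $(-\infty,0]$. But $\theta=\omega$ forces $\sigma(y)=0$, which is a contradiction.

Thus $\Psi(\psi_n)$ is bounded above. By (3.4), $\{\sigma(\psi_n)\}$ is bounded, which completes (i).

*Step 4. Counting.* By (3.9), $\mathbb R^N=M(\mathbf e^\perp)\oplus\mathbb R\mathbf e$. Define $z_n\in\mathbf e^\perp$ by $\psi_n\in WMz_n+\mathbb R\mathbf e$. By Step 3, $\{z_n\}$ is bounded. Since $\mathbf e\cdot(\omega-\theta_n)\to0$, (3.7) gives $z_{n+1}-z_n=(\omega-\theta_n)/W+o(1)$. In particular,
$$z_{n+1,j}-z_{n,j}=p_j-1_{\{j_n=j\}}+o(1)\qquad(j\le m).\tag{3.10}$$
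Summing (3.10) proves (ii), with $B_0=2\sup_n|z_n|$.

*Step 5. Sturmian blocks.* In case (b), $\psi_{n,1}-\psi_{n,2}=W\Delta z_{n,1}$. Hence $j_n=1$ implies $z_{n,1}\ge0$, and $j_n=2$ implies $z_{n,1}\le0$.

Let $(\vartheta_k,\iota_k)_{k\in\mathbb Z}$ be a pointwise limit of $(z_{n+k,1}+p_2,\ j_{n+k})_k$ along some sequence $n\to\infty$. The sequence $\{\vartheta_k\}$ is bounded, and
$$\vartheta_{k+1}=\vartheta_k+p_1-1_{\{\iota_k=1\}},\qquad \iota_k=1\Rightarrow\vartheta_k\ge p_2,\qquad\iota_k=2\Rightarrow\vartheta_k\le p_2 .$$
If $\vartheta_k>1$, then $\iota_{k-1}=1$ and $\vartheta_{k-1}=\vartheta_k+p_2$. Iterating backwards contradicts boundedness. The case $\vartheta_k<0$ is excluded in the same way.

So $\vartheta_k\in[0,1]$, and $\vartheta_k\equiv\vartheta_0+kp_1$ modulo $1$. As $p_1$ is irrational, at most one $\vartheta_k$ is an integer. Hence either all $\vartheta_k$ lie in $[0,1)$ or all lie in $(0,1]$. Accordingly, $1_{\{\iota_k=1\}}$ is the first or the second sequence of Lemma 2.2.

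By compactness, a block occurs infinitely often in $1_{\{j_n=1\}}$ if and only if it occurs in such a limit. This proves (iii). $\square$

**Theorem 3.3** *Let $\{x_n\}$ be generated by (1.1). Assume (A1), (A2), $N=m=2$ and $\Delta<0$. Number the two inequalities so that $\|a_1\|\ge\|a_2\|$. Then the numbers $\ell_j=\langle a_1-a_2,a_j\rangle$ are positive, and*
$$E_j=\Big(\frac{w_j(G\mu)_j}{G_{jj}}\Big)^{1/2},\qquad S_j=\Big(\frac{w_j(\mu_1\ell_1+\mu_2\ell_2)}{\ell_j}\Big)^{1/2}$$
*satisfy $0<E_2<S_2<S_1<E_1$. There is exactly one pair $E_2<X_*<Y_*<E_1$ such that*
$$\int_{X_*}^{Y_*}\frac{S_j^2-F^2}{E_j^2-F^2}\,dF=0\qquad(j=1,2).\tag{3.11}$$
*Moreover:*

(i) *a $j$-run that begins at $n$ has length $(T_j+o(1))\sqrt{2/(\gamma\rho\beta_n)}$, where*
$$T_j=\frac{(Y_*-X_*)\,\mu_j\ell_j}{\mu_1\mu_2\det G};$$

(ii) *the frequency of $j$ is $\mu_j\ell_j/(\mu_1\ell_1+\mu_2\ell_2)$, which differs from $p_j$;*

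(iii) *the limit points of $\{y_n\}$ form a closed curve that depends only on $G$, $w$ and $\mu$, and the limit points of $\{q(Ax_n)/s_n\}$ fill $[X_*,Y_*]$.*

*Proof* *Step 1. The constants.* We have $\ell_1-\ell_2=\|a_1-a_2\|^2>0$ and $\ell_1+\ell_2=\|a_1\|^2-\|a_2\|^2\ge0$. So $\ell_1>0$. The hypothesis $\Delta=\ell_1/w_1-\ell_2/w_2<0$ then gives $\ell_2>0$ and $S_2<S_1$. Also $G_{12}=G_{22}+\ell_2>0$, so the $E_j$ are well defined and positive. Direct substitution gives
$$M_{11}(E_1^2-S_1^2)=\frac{\mu_2\det G}{\ell_1},\qquad M_{22}(S_2^2-E_2^2)=\frac{\mu_1\det G}{\ell_2}.\tag{3.12}$$
This proves the stated ordering.

*Step 2. Two contractions.* The integrands in (3.11) are
$$\varphi_1(F)=1-\frac{E_1^2-S_1^2}{E_1^2-F^2},\qquad\varphi_2(F)=1-\frac{S_2^2-E_2^2}{F^2-E_2^2}.$$
Both are strictly concave on $(E_2,E_1)$, as partial fractions show. The function $\varphi_1$ decreases, vanishes at $S_1$, and is not integrable at $E_1$. The function $\varphi_2$ increases, vanishes at $S_2$, and is not integrable at $E_2$.

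Hence each $X\in[E_2,S_2]$ determines a unique $Y=U_1(X)\in(S_1,E_1)$ with $\int_X^Y\varphi_1=0$. Likewise, each $Y\in[S_1,E_1]$ determines a unique $X=U_2(Y)\in(E_2,S_2)$ with $\int_X^Y\varphi_2=0$.

A strictly concave function $\varphi$ with mean zero on $[X,Y]$ satisfies $\varphi(X)+\varphi(Y)<0$. By implicit differentiation,
$$U_1'(X)=\frac{\varphi_1(X)}{\varphi_1(U_1(X))}\in(-1,0),\qquad U_2'(Y)=\frac{\varphi_2(Y)}{\varphi_2(U_2(Y))}\in(-1,0).$$
These derivatives are continuous on compact intervals. So $U=U_2\circ U_1$ is a contraction of $[E_2,S_2]$. Let $X_*$ be its fixed point, and let $Y_*=U_1(X_*)$.

Any interval satisfying (3.11) must contain both $S_1$ and $S_2$ in its interior. Its left endpoint is then fixed by $U$, which proves uniqueness.

*Step 3. Where switching occurs.* Let $D(y)=y_1-y_2$ and $D_n=D(y_n)$. If $j_n=j$, then (3.6) gives
$$D_{n+1}-D_n=\delta_n\Big(\frac{\ell_j}{w_j}\big(S_j^2-(F_n)_+^2\big)+o(1)\Big).$$
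If $j_n=1$ and $j_{n+1}=2$, then $D_n\ge0\ge D_{n+1}$, and so $F_n\ge S_1-o(1)$. Similarly, if $j_n=2$ and $j_{n+1}=1$, then $F_n\le S_2+o(1)$. At switches of either kind, $D_n\to0$.

*Step 4. The runs.* By the proof of Theorem 3.1(iii), all runs are finite, and their durations $\sum\delta_k$ are bounded. During a $j$-run, (3.6) is Euler's method, with vanishing step sizes and errors, for the locally Lipschitz equation
$$\dot y=M\big(\omega-(y_j)_+^2e_j\big).$$
By Gronwall's inequality, every sequence of distinct $j$-runs has a subsequence that converges, together with its durations, to an arc of this equation. On that arc $F=y_j$, the function $D$ vanishes at both ends, and
$$\dot F=M_{jj}(E_j^2-F_+^2),\qquad\dot D=\frac{\ell_j}{w_j}(S_j^2-F_+^2).\tag{3.13}$$

By Step 3, a limiting $1$-arc begins at some $F=X\le S_2$ and ends at some $F=Y\ge S_1$. By (3.13), $F$ increases along it and $Y<E_1$. Likewise, a limiting $2$-arc begins at some $Y\ge S_1$ and decreases to some $X\in(E_2,S_2]$.

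Let $X_k$ be the value of $F_n$ at the start of the $k$th $1$-run, and let $Y_k$ be its value at the start of the next run. The preceding paragraph shows that the limit points of $\{X_k\}$ lie in $(E_2,S_2]$ and those of $\{Y_k\}$ lie in $[S_1,E_1)$.

On a limiting $j$-arc, $dD/dF$ is a positive constant multiple of $\varphi_j$. Since $D$ vanishes at both ends, every limit point $(X,Y,X')$ of $(X_k,Y_k,X_{k+1})$ satisfies
$$Y=U_1(X),\qquad X'=U_2(Y).$$
The set $\Lambda$ of limit points of $\{X_k\}$ therefore satisfies $\Lambda\subset U(\Lambda)$. As $U$ is a contraction, $\Lambda=\{X_*\}$. Thus $X_k\to X_*$ and $Y_k\to Y_*$, and there is only one limiting arc of each kind. The two arcs have the same endpoints $X_*\mathbf e$ and $Y_*\mathbf e$. This proves (iii).

*Step 5. Durations.* By (3.13), (3.11) and (3.12), the limiting $j$-arc has duration
$$\int_{X_*}^{Y_*}\frac{dF}{M_{jj}|E_j^2-F^2|}=\frac{Y_*-X_*}{M_{jj}|E_j^2-S_j^2|}=T_j .$$
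Over two consecutive runs beginning at $n$, we have $\delta_k/\delta_n\to1$ uniformly. This proves (i), and it shows that the lengths of consecutive $1$- and $2$-runs have limiting ratio $T_1/T_2$. These lengths are $o(n)$, so the frequency of $j$ is $T_j/(T_1+T_2)$. It differs from $p_j$ because $\ell_1/\ell_2<w_1/w_2$. This proves (ii). $\square$

In particular, the order $\beta_n^{-1/2}$ in Theorem 3.1(iii) cannot be improved.

## 4 Applications

Multiplying $q_j$ by a positive constant changes neither $Q$ nor the step taken when $j$ is selected. It changes only the selection, and this is enough to pass from Theorem 3.2 to Theorem 3.3.

**Corollary 4.1** *Assume (A1) and (A2) for each run of the algorithm considered below.*

(i) *Suppose that all $q_j$ are affine with $A^*\nabla q_j\ne0$. If each $q_j$ is divided by $(\|\nabla q_j\|^2\|A^*\nabla q_j\|)^{1/3}$, then conclusions (i) and (ii) of Theorem 3.2 hold.*

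(ii) *Let $N=m=2$, and replace $q_1$ by $tq_1$ with $t>0$. If $\langle a_1,a_2\rangle\le0$, then Theorem 3.2 applies for every $t$. If $\langle a_1,a_2\rangle>0$, then Theorem 3.3 applies for all sufficiently large and all sufficiently small $t$.*

(iii) *Let $N=m=2$ and $A=I$. If $\vartheta$ is the angle between $a_1$ and $a_2$, and $r=\|a_1\|/\|a_2\|$, then $\Delta$ has the sign of $1-(r+r^{-1}-1)\cos\vartheta$.*

*Proof* In (i), the new weights $w_1,\dots,w_m$ all equal $1$, so we may take $M=G$. In (ii), the new value of $\Delta$ is
$$\frac{tG_{11}-G_{12}}{t^2w_1}+\frac{G_{22}-tG_{12}}{w_2}.$$
In (iii), $w_j=\|a_j\|^3$, so $\Delta$ is the stated expression multiplied by $\|a_1\|^{-1}+\|a_2\|^{-1}$. $\square$

The next result shows that the long runs come from the damping in (1.1).

**Proposition 4.2** *In (1.1), take $\epsilon_n=0$ and replace $\lambda_n$ by the step size $\rho_ng_n/\|d_n\|^2$ of [5]. Assume (A1), (A2) and $\rho<4$. Then $f(x_n)=O(\beta_n)$, and each $j\le m$ occurs in $\{j_n\}$ with bounded gaps.*

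*Proof* We follow the proof of Theorem 3.1. Now $\lambda_nd_n=\nu_nA^*\eta_n$ with $\nu_n=\rho_n\phi_n/(2\|A^*\eta_n\|^2)$. Since $\rho<4$, (3.3) holds with $\phi_n^2$ in place of $\phi_n^3$. Step 2 then gives $r_{n+1}\le(1-\kappa)r_n+B\beta_n$. Hence $\phi_n$ and $\nu_n$ are $O(\beta_n)$, and Step 3 is unchanged.

In Step 4, take $\theta_{n,j_n}=\gamma w_{j_n}\nu_n/\beta_n$ and use $\beta_n$ in place of $s_n$. This gives (3.5) and $f(x_n)=O(\beta_n)$. Thus $\{\psi_n\}$ is bounded and satisfies (3.7). The coordinate $(M^{-1}\psi_n)_j$ increases by $\omega_j+o(1)$ whenever $j_n\ne j$, so the gaps are bounded. $\square$

## 5 Numerical examples

We use the parameters of [1, Sect. 5]: $\rho_n=1$, $\alpha_n=\frac12$, $\beta_n=\frac1{n+3}$ and $\epsilon_n=0$. Then $s_n=2\sqrt{\beta_n}$. The decimals below come from evaluating our formulas, not from simulation.

Let $H=K=\mathbb R^2$, $A=I$, $c\equiv-1$ and $h\equiv(1,2)$. For $t>0$, put
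$$q_1(x,y)=t(x+y),\qquad q_2(x,y)=y.$$
The set $Q$ does not depend on $t$. Take any $x_0$ with $q(x_0)>0$. By induction,
$$q(x_{n+1})\ge(1-\beta_n-\gamma_n\lambda_n)\,q(x_n)+\beta_nq_{j_n}(1,2)>0 .$$
So $d_n\ne0$ for all $n$, and [1, Theorem 4.1] gives $x_n\to0$. Assumption (A2) holds with $\mu=(1/t,1)$ and $w=(2\sqrt2\,t^3,1)$.

**Example 5.1** (A Sturmian order) Let $t=1$. Then $\Delta=1/(2\sqrt2)>0$, and
$$p_1=\frac{8-2\sqrt2}7\approx0.739,\qquad \sqrt n\,q(x_n)\to2\sqrt{1+2\sqrt2}\approx3.91 .$$
Although the problem has integer data, $\{j_n\}$ is not eventually periodic. For each $L$, exactly $L+1$ blocks of length $L$ recur. Eventually, consecutive uses of the second inequality are separated by two or three uses of the first.

**Example 5.2** (A limit cycle) Let $t=2$. Then $\Delta=3/(8\sqrt2)-1<0$, $\ell=(6,1)$ and $\det G=4$. Also
$$E_2^2=2,\qquad S_2^2=4,\qquad S_1^2=\tfrac{32}3\sqrt2,\qquad E_1^2=12\sqrt2 .$$
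Equations (3.11) give $X_*\approx1.446$ and $Y_*\approx4.12$. Near iteration $n$, the algorithm uses the first inequality about $8.02\sqrt n$ times in a row, and then the second about $2.67\sqrt n$ times in a row. The frequencies are exactly $\frac34$ and $\frac14$. The limit points of $\sqrt n\,q(x_n)$ fill the interval $[2X_*,2Y_*]\approx[2.89,8.24]$.

## 6 Conclusion

Under (A1) and (A2), we have obtained the selection frequencies of scheme (1.1), with asymptotically bounded discrepancy, whenever $M$ is positive definite. Suppose now that exactly two inequalities are active, both on the output side. Then $\Delta>0$ with irrational frequencies gives Sturmian blocks, while $\Delta<0$ gives a unique limit cycle with runs of length of order $\beta_n^{-1/2}$. For $\Delta=0$, and for three or more active inequalities without condition (a), we have proved only Theorem 3.1.
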